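\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Memory, Full Passes and the Complexity of\\ Non-Convex Finite-Sum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction finds an $\eps$-stationary point of an average of $n$ smooth non-convex functions on $\R^d$ with $O(n+\sqrt n\,\kappa)$ component gradients, where $\kappa=L\Delta/\eps^2$. The standard ways to reach this bound keep a table of past gradients or make periodic passes over the data. We determine what it costs to give these up. We consider arbitrary algorithms that keep $S$ bits between accesses, receive uniformly random components together with their indices, and may also read $Pn$ components in an order fixed in advance. Suppose that $S$ suffices for between a constant and a polylogarithmic number of vectors, and that $d$, $n$ and the noise ratio $\sigma^2/\eps^2$ are at least polylogarithmic. We prove that the optimal number of accesses is then $\widetilde\Theta(N+\sqrt N\,\kappa)$, where
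\[
N=\min\Big\{\sigma^2/\eps^2,\ \max\big\{n,\ \min\{n^2/S,\ \kappa^2/P^2\}\big\}\Big\}.
\]
In particular, without passes or a variance bound, and for $d\le n$, the leading term rises from $\sqrt n\,\kappa$ to $n\kappa/\sqrt d$. The upper bound needs only average smoothness, and the lower bound holds for individually smooth components. For larger memories we prove the lower bound with $n^2d/S^2$ in place of $n^2/S$, up to a logarithm.
\end{abstract}

\section{Introduction}
We study the finite-sum problem
\begin{equation}\label{prob}
\min_{x\in\R^d}F(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the components are smooth and may be non-convex. The goal is a point $\hat x$ with $\E\|\nabla F(\hat x)\|\le\eps$. We write $L$ for the smoothness constant, $\Delta$ for the initial gap, $\sigma^2$ for the variance of a random component gradient, and $\kappa=L\Delta/\eps^2$.

Problem~\eqref{prob} can be treated as a general stochastic problem. STORM~\cite{storm} and its adaptive version Ada-STORM~\cite{jiang} do so, and need on the order of $\eps^{-3}$ gradients, up to a logarithm for the former. They store a few vectors and use whichever component a random sampler supplies. Methods that exploit the finite sum improve the count to $O(n+\sqrt n\,\kappa)$, which is optimal~\cite{spider,page,peng}.

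The improvement has a cost that the gradient count does not show. Jiang et al.~\cite{jiang} make it visible by giving two finite-sum versions of one estimator. Their SAG-type version stores a gradient for every component. Their SVRG-type version drops the table and computes a full gradient every $n$ steps. Neither keeps both of the features that make STORM convenient. Classical lower bounds cannot tell us whether this is necessary, because they charge neither for memory nor for control over the indices. This suggests the following question.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}\it
How much of the finite-sum speedup survives when an algorithm has little memory and few passes over the data?
\end{minipage}}
\end{center}

Let the algorithm keep $S$ bits between accesses. Besides uniformly random components, let it read $Pn$ components in an order that it fixes in advance, which is enough for $P$ full gradients. Define the \emph{effective size}
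\begin{equation}\label{eq:N}
N(s)=\min\Big\{\frac{\sigma^2}{\eps^2},\ \max\Big\{n,\ \min\Big\{\frac{n^2}{s},\ \frac{\kappa^2}{P^2}\Big\}\Big\}\Big\},
\end{equation}
where division by zero gives $\infty$. We show that $N(S)$ takes the place of $n$ in the complexity when $S=\widetilde\Theta(d)$. All our lower bounds assume that $\kappa$ exceeds a constant and that $d$, $n$ and $\sigma^2/\eps^2$ are at least polylogarithmic. Our contributions are as follows.
\begin{itemize}
\item For $S=\widetilde\Theta(d)$, the minimax number of accesses is $\widetilde\Theta(N(S)+\sqrt{N(S)}\,\kappa)$ for every $P$. Averaging, memory and passes are three ways to obtain an accurate gradient, and no combination of them beats the best one by more than logarithmic factors.
\item For every $S\ge d$ and unrestricted variance, an algorithm that uses $O(\sqrt n\,\kappa)$ accesses must keep $\widetilde\Omega(\sqrt{nd})$ bits or be allowed $\Omega(\kappa/\sqrt n)$ passes. The latter is one pass per $O(n)$ steps, the frequency used by SVRG-type methods.
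\item If $P=0$, $S\ge d$ and $\sigma^2/\eps^2$ is below $n^2d/S^2$ by a logarithmic factor, then $\Omega(L\Delta\sigma/\eps^3)$ accesses are needed. The rate of STORM is thus optimal on a range of accuracies in which a table or regular passes give a polynomial speedup.
\end{itemize}
Table~\ref{tab} compares these results with earlier methods. Two cases are not settled. When $d\ll S\ll n$, our bounds can differ by a power of $S/d$. Also, we do not treat algorithms that choose indices as a function of the observed gradients.

\begin{table}[t]
\caption{Resources needed for $\E\|\nabla F(\hat x)\|\le\eps$. The first three rows suppress $L$, $\Delta$ and $\sigma$. The last three are minimax bounds under the conditions of Corollary~\ref{cor:tight}, with $S=\widetilde\Theta(d)$ and $d\le n$.}
\label{tab}
\centering\small
\begin{tabular}{llll}
\toprule
Method & Memory & Passes & Accesses\\
\midrule
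Ada-STORM~\cite{jiang} & $O(d)$ numbers & none & $O(\eps^{-3})$\\
SAG-type~\cite{jiang} & $O(nd)$ numbers & one & $O(n+\sqrt n\,\eps^{-2})$\\
SVRG-type~\cite{jiang} & $O(d)$ numbers & one per $n$ steps & $O(n+\sqrt n\,\eps^{-2})$\\
\midrule
This paper, $\sigma/\eps\le n/\sqrt d$ & $\widetilde\Theta(d)$ bits & none & $\widetilde\Theta(\sigma^2/\eps^2+\kappa\sigma/\eps)$\\
This paper, $\sigma=\infty$ & $\widetilde\Theta(d)$ bits & none & $\widetilde\Theta(n^2/d+n\kappa/\sqrt d)$\\
This paper, $\sigma=\infty$ & $\widetilde\Theta(d)$ bits & $\kappa\sqrt d/n\le P\le\kappa/\sqrt n$ & $\widetilde\Theta(\kappa^2/P)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
We review finite-sum methods first, and then the lower bounds on which we build.

\subsection{Variance reduction for finite sums}
SAG~\cite{sag} introduced the gradient table. SVRG~\cite{svrg} and the method of Zhang et al.~\cite{zhang} replaced it by periodic full gradients. For non-convex problems, the recursive estimator of SARAH~\cite{sarah} leads to the $O(n+\sqrt n\,\kappa)$ guarantees of SPIDER~\cite{spider} and PAGE~\cite{page}. Several later methods avoid full gradients by other means. ZeroSARAH~\cite{zerosarah} returns to a table. Medyakov et al.~\cite{medyakov} use shuffling, so every index is scheduled. SILAGE~\cite{silage} reduces the memory for nested sums.

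\subsection{Lower bounds under oracle and memory constraints}
The chain method for stationary points is due to Carmon et al.~\cite{carmon}, and Arjevani et al.~\cite{arjevani} made it stochastic. Peng et al.~\cite{peng} proved the $\Omega(n+\sqrt n\,\kappa)$ bound for individually smooth components. We share their principle of hiding each direction of the chain weakly in many components. These bounds do not restrict memory, and their chains use new coordinates for every link. If indices are concealed, Arjevani~\cite{arj17} showed that high accuracy takes $\Omega(n^2)$ samples, and \cite{adjl} gave nearly matching algorithms for convex problems. In our model the indices are visible.

Memory lower bounds for convex optimization~\cite{marsden,chenpeng} concern a single function and memory below $d^2$. Closest to our setting is the random-query model of Raz and Zhan~\cite{raz}, in which a program sees uniformly random coordinates of its input. Dinur~\cite{dinur} proved that computing parity or majority there with bounded error takes $\widetilde\Omega(n^2/S)$ steps. This is the cost of one exact mean, which contributes an additive term to the cost of optimization. We need a bound that multiplies $\kappa$, holds for approximate means, and tolerates scheduled accesses. Our use of a limited information budget across indices is also related to Shamir's hide-and-seek problem~\cite{shamir}.

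\section{Variance reduction with limited memory and passes}
This section fixes the model and gives the upper bound.

\subsection{Assumptions}
\begin{ass}[Average smoothness]\label{a1}
$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.
\end{ass}
\begin{ass}[Variance]\label{a2}
$\frac1n\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\sigma^2$ for all $x$. We allow $\sigma=\infty$.
\end{ass}
\begin{ass}[Initial gap]\label{a3}
$F(0)-\inf F\le\Delta$.
\end{ass}

\begin{definition}\label{def}
Fix integers $K\ge2$ and $P\ge0$. A \emph{$(T,S,P)$-algorithm} has free use of the problem parameters, the step number and a read-only random string. From the random string it fixes a list of $Pn$ indices, called its \emph{schedule}. Each of its $T$ steps is an \emph{access}, which proceeds as follows.
\begin{enumerate}
\item Depending on its state, the algorithm requests either a fresh uniform index or the next entry of the schedule. It is told the resulting index $i$.
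\item It makes up to $K$ adaptive queries $x\mapsto(f_i(x),\nabla f_i(x))$.
\item It keeps a state of $S$ bits for the next step.
\end{enumerate}
Computation and workspace within a step are unlimited. The output $\hat x$ is produced in the last step. The budgets hold for every sequence of answers.
\end{definition}

The schedule can describe full passes, partial passes and random reshuffling. The times at which it is used may be adaptive. Throughout,
\[
\Lambda=\ln(2ndK\kappa),
\]
the letters $c$ and $C$ denote positive absolute constants, and a tilde hides powers of $\Lambda$.

\subsection{The proposed method}
Algorithm~\ref{alg} uses the normalized recursion of SPIDER~\cite{spider} with one sample per step. The recursion restarts every $q$ iterations from a \emph{collected} gradient. There are three collectors, and each uses at most $q$ accesses.
\begin{itemize}
\item \textbf{Average} (if $\sigma<\infty$). Average $q=\lceil256\sigma^2/\eps^2\rceil$ random component gradients.
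\item \textbf{Pass} (if $P\ge1$). Read all $n$ components from the schedule. Set $q=\max\{n,\lceil(417\kappa/P)^2\rceil\}$.
\item \textbf{Sweep.} Split $[n]$ into $\lceil n/s\rceil$ windows of at most $s=\min\{n,\lfloor S/2\rfloor\}$ indices. Spend $t_0=\lceil n\ln(2600n\kappa^2)\rceil$ random accesses on each window in turn. Add $\nabla f_i(x)/n$ to a running sum the first time an index $i$ of the current window appears, using one bit per index to detect repeats. The sweep \emph{fails} if a window ends with an index unseen. Set $q=\lceil n/s\rceil t_0$.
\end{itemize}
The sweep is the natural memory-bounded coupon collector of the random-query model~\cite{raz,dinur}. We use the collector with the smallest $q$, and set
\[
\eta=\frac{\eps}{52L\sqrt q},\qquad I=\lceil416\kappa\sqrt q\rceil .
\]

\begin{algorithm}[t]
\caption{Variance reduction with a gradient collector}\label{alg}
\begin{algorithmic}[1]
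\STATE {\bf Input:} $q$, $\eta$, $I$, and $x_1=0$
\FOR{$t=1$ {\bf to} $I$}
\IF{$q$ divides $t-1$}
\STATE Collect $v_t$ at $x_t$. If a sweep fails, return $0$
\ELSE
\STATE Draw a random index $i$ and set $v_t=v_{t-1}+\nabla f_i(x_t)-\nabla f_i(x_{t-1})$
\ENDIF
\STATE Set $x_{t+1}=x_t-\eta v_t/\|v_t\|$, with $0/0=0$
\ENDFOR
\STATE Return $x_t$ for an index $t\in[I]$ drawn uniformly in advance
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
Let $\kappa\ge1$, $\sigma\ge\eps$ and $S\ge Cd\Lambda$. With the rounding given in Appendix~\ref{app:up}, Algorithm~\ref{alg} is a $(T,S,P)$-algorithm with
\[
T=O(q+\sqrt q\,\kappa),\qquad q=O\big(\min\{\Lambda N(S),\,N(0)\}\big).
\]
Under Assumptions~\ref{a1}--\ref{a3} its output satisfies $\E\|\nabla F(\hat x)\|\le\eps$.
\end{theorem}

\noindent\textbf{Remark:} Taking $P=0$ and $S=\Theta(n+d\Lambda)$ gives $\widetilde O(n+\sqrt n\,\kappa)$ accesses. So a table of $n$ bits can replace a table of $n$ gradients.

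\section{A lower bound for arbitrary algorithms}
We now state the main result and explain its proof.

\subsection{The main result}
\begin{theorem}\label{thm:low}
Let $\kappa\ge C$, $S\ge d\ge C\Lambda^2$ and $\min\{n,\sigma^2/\eps^2\}\ge C\Lambda$. Put $\bar N=N(\Lambda S^2/d)$. For every $(T,S,P)$-algorithm with
\[
T\le c\,\big(\bar N+\sqrt{\bar N}\,\kappa\big)
\]
there is an instance on which $\E\|\nabla F(\hat x)\|\ge2\eps$. In this instance every $f_i$ is $L$-smooth, $\|\nabla f_i(x)-\nabla F(x)\|\le\sigma$ for all $i$ and $x$, and Assumption~\ref{a3} holds.
\end{theorem}

Let $T^*$ be the least $T$ for which some $(T,S,P)$-algorithm guarantees $\E\|\nabla F(\hat x)\|\le\eps$ under Assumptions~\ref{a1}--\ref{a3}. Definition~\eqref{eq:N} gives $\bar N\ge N(S)\,d/(\Lambda S)$, so the two theorems combine as follows.

\begin{corollary}\label{cor:tight}
Under the conditions of Theorems~\ref{thm:up} and~\ref{thm:low}, with $N=N(S)$,
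\[
\frac{c\,d}{\Lambda S}\big(N+\sqrt N\,\kappa\big)\le T^*\le C\Lambda\big(N+\sqrt N\,\kappa\big).
\]
Hence $T^*=\widetilde\Theta(N+\sqrt N\,\kappa)$ if $S=\widetilde O(d)$. If $\bar N=N(0)$, then $T^*=\Theta(N+\sqrt N\,\kappa)$ with absolute constants, whatever the ratio $S/d$.
\end{corollary}

\begin{corollary}\label{cor:dich}
Under the conditions of Theorem~\ref{thm:low} with $\sigma=\infty$, if $T^*\le\gamma\sqrt n\,\kappa$, then
\[
S\ge\frac c\gamma\sqrt{\frac{nd}{\Lambda}}\qquad\text{or}\qquad P\ge\frac c\gamma\cdot\frac{\kappa}{\sqrt n}.
\]
\end{corollary}
Indeed, Theorem~\ref{thm:low} forces $\min\{n^2d/(\Lambda S^2),\kappa^2/P^2\}\le\bar N\le\gamma^2n/c^2$.

\medskip
\noindent\textbf{Remark:} Suppose that $n/d$ exceeds a suitable power of $\Lambda$. Then a method that stores a few vectors and uses $O(\sqrt n\,\kappa)$ accesses needs a schedule whose length is a constant fraction of that budget. Spreading the scheduled accesses over partial passes does not reduce their number.

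\subsection{Ideas of the proof}
The instance contains a chain of hidden directions, which we call \emph{keys}. Each key is the mean of $n$ vectors of norm about $\sqrt{\bar N}$, one per component. The gap $\Delta$ pays for about $\kappa/\sqrt{\bar N}$ keys. We show that each key typically costs $\Omega(\bar N)$ accesses or $\Omega(n)$ scheduled accesses. Three ingredients are needed.

\paragraph{Response to a missing index.} Remove one index from the sampler. The run is then independent of that component, which lets us compare two datasets that differ there. Lemma~\ref{lem:resp} bounds the signed total effect of all $n$ such removals on $J$ bounded outputs. After $Rn$ samples it is $O(\sqrt{RnJ}+RS)$. The first term corresponds to plain averaging. The second corresponds to indices that the algorithm tracks individually.

\paragraph{Stable stopping.} A query reveals whether it is aligned with the current key, and this feedback depends on all components. In the analysis we stop at a randomized time that depends only weakly on each component (Lemma~\ref{lem:key}). The device is modeled on the sparse vector technique of differential privacy~\cite{dwork}.

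\paragraph{A long chain in few dimensions.} The usual chains spend new coordinates on every key. Since $S\ge d$, a long chain of that kind would give the algorithm enough memory for a table. We place the keys in a binary search tree and let all keys of one height share a block of coordinates (Lemma~\ref{lem:tree}). A chain of $m$ keys then needs only $\log_2(m+1)$ blocks, while its gap stays $O(m)$ and its smoothness stays $O(1)$.

\section{Conclusion}
For algorithms that store a few vectors and whose indices are random or scheduled in advance, we have determined the complexity of non-convex finite-sum optimization up to logarithmic factors, in at least polylogarithmic dimension. It is the classical complexity with $n$ replaced by the effective size~\eqref{eq:N}. For $d\ll S\ll n$, the memory term lies between $n^2d/S^2$ and $n^2/S$ up to logarithms, and we leave its exact order open. It is also open whether choosing the scheduled indices adaptively can help.

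\appendix
\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

\textbf{Rounding.} Round each coordinate of the step $\eta v_t/\|v_t\|$ toward zero to a multiple of $\eta/(2\sqrt d)$. The rounded step has norm at most $\eta$ and is within $\eta/2$ of the exact step. Round each coordinate of every vector added to $v$ to a multiple of $L\eta/(q\sqrt d)$. A collection makes at most $q$ additions, and so do the iterations before the next collection. The total rounding error in $v_t$ is therefore at most $2L\eta$.

\textbf{Accesses.} Since $I\le417\kappa\sqrt q$, the number of collections is $\lceil I/q\rceil\le\lceil417\kappa/\sqrt q\rceil\le418\kappa$. For the pass collector this number is at most $P$. The total number of accesses is at most $q+2I$. The three values of $q$ are $O(\sigma^2/\eps^2)$, $O(\max\{n,\kappa^2/P^2\})$ and $O(\Lambda\max\{n,n^2/S\})$, which gives the stated bound on their minimum.

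\textbf{Memory.} Assumptions~\ref{a1} and~\ref{a3} imply that $F$ is $L$-smooth, that each $f_i$ is $\sqrt nL$-smooth, and that $\|\nabla F(x_t)\|\le\sqrt{2L\Delta}+L\eta I$. For the averaging collector, every sampled gradient is within $\sqrt n\sigma\le\eps\sqrt{nq}$ of $\nabla F(x_t)$. In their grid units, the coordinates of $x_t$ and $v_t$ are thus integers bounded by a polynomial in $n$, $d$ and $\kappa$. Partial sums within a collection may be larger. We store them modulo an integer exceeding twice that bound, which recovers the completed sum exactly. All vectors and counters take $O(d\Lambda)$ bits, and the window takes at most $S/2$ bits.

\textbf{Accuracy.} Consider first an ideal run in which every sweep returns the complete sum. Let $e_t=v_t-\nabla F(x_t)$. Apart from rounding, a collection has expected error at most $\eps/16$. The later increments of $e_t$, again apart from rounding, are fewer than $q$ martingale differences with second moments at most $L^2\eta^2$. Hence $\E\|e_t\|\le\eps/16+3L\eta\sqrt q$.

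We have $\ip{\nabla F(x_t)}{v_t/\|v_t\|}\ge\|\nabla F(x_t)\|-2\|e_t\|$. Smoothness and the rounding of the step then give
\[
F(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|+2\eta\|e_t\|+\frac{L\eta^2}2 .
\]
Summing over $t$,
\[
\frac1I\sum_{t=1}^I\E\|\nabla F(x_t)\|\le\frac{2\Delta}{\eta I}+13L\eta\sqrt q+\frac\eps4\le\frac{3\eps}4 .
\]
The real run agrees with the ideal run unless a sweep fails. This has probability at most $418\kappa\cdot ne^{-t_0/n}\le1/(6\kappa)$. A failure returns $0$, where the gradient has norm at most $\sqrt{2L\Delta}=\eps\sqrt{2\kappa}$. Failures therefore add at most $\eps/4$. \qed

\section{Proof of Theorem~\ref{thm:low}}

\subsection{Response to a missing index}
\begin{lemma}\label{lem:resp}
Let $n\ge2$. A machine with at most $2^S$ states reads $\tau$ independent indices. Its initial state and its transitions may be random, and its transitions may depend on time. Write $\E$ when the indices are uniform on $[n]$, and $\E_{-i}$ when they are uniform on $[n]\setminus\{i\}$. Let $G\in[-1,1]^J$ be a function of the final state, and put $R=\lceil\tau/n\rceil$. For every $w\in[-1,1]^n$ and every map $j:[n]\to[J]$,
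\[
\Big|\sum_{i=1}^nw_i\big(\E G_{j(i)}-\E_{-i}G_{j(i)}\big)\Big|\le8\sqrt{RnJ}+256RS .
\]
\end{lemma}
\begin{proof}
Cut the input into $R$ blocks of length at most $n$. Fix one block, of length $t$, and fix the state in which the machine enters it. Let $M$ be the state in which it leaves. Let $\chi_i$ indicate that $i$ is absent from the block, and put
\[
\pi=\E\chi_i=(1-1/n)^t\ge\tfrac14,\qquad X^i=\frac{\E[\chi_i\mid M]}{\pi}-1 .
\]
Conditioning on $\chi_i=1$ makes the indices of the block independent and uniform on $[n]\setminus\{i\}$. By Bayes' rule, $1+X^i$ is the likelihood ratio of $M$ under that law. We claim that
\begin{equation}\label{eq:two}
\E\Big(\sum_i\lambda_iX^i\Big)^2\le16\|\lambda\|^2\quad\text{for all }\lambda\in\R^n,\qquad\quad \E\sum_i(X^i)^2\le16S .
\end{equation}

The $\chi_i$ have a common variance $s_0$ and a common covariance $s_1=(1-2/n)^t-(1-1/n)^{2t}\le0$. Thus $\operatorname{Var}(\sum_i\lambda_i\chi_i)\le(s_0-s_1)\|\lambda\|^2\le\|\lambda\|^2$. Conditional Jensen gives the first claim.

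The second claim follows from the usual entropy proof of the level-one inequality. The occupancy numbers $O_i$ of the block are negatively associated~\cite{dr}. In particular, $\E\prod_i\phi_i(O_i)\le\prod_i\E\phi_i(O_i)$ for nonnegative functions $\phi_i$ that are all nondecreasing or all nonincreasing. With Hoeffding's lemma this gives $\E\exp(\sum_i\lambda_i(\chi_i-\pi))\le\exp(\|\lambda\|^2/8)$ whenever the $\lambda_i$ have a common sign. For a state $\mu$ of positive probability, set $\delta_i=\E[\chi_i\mid M=\mu]-\pi$. By Jensen's inequality,
\[
\ip\lambda\delta\le\|\lambda\|^2/8+\ln\big(1/\Pr[M=\mu]\big).
\]
Take $\lambda=4\max\{\delta,0\}$, then $\lambda=4\min\{\delta,0\}$, and add the two inequalities. We get $\|\delta\|^2\le\ln(1/\Pr[M=\mu])$. The average of the right side is the entropy of $M$, which is at most $S$. This proves~\eqref{eq:two}.

Let $X^i_r$ be the variable $X^i$ for block $r$ and its actual incoming state. In the filtration of the states at block boundaries, $Z^i_r=\prod_{r'\le r}(1+X^i_{r'})$ is a nonnegative martingale, and $\E_{-i}G=\E[Z^i_RG]$. Stop this martingale when it first exceeds $2$, and let $Y^i$ be the final value. Then $Y^i-1=\sum_r\xi^i_rX^i_r$ with predictable $\xi^i_r\in[0,2]$. Orthogonality of martingale increments and~\eqref{eq:two} give
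\[
\E\Big(\sum_{i:j(i)=j}w_i(Y^i-1)\Big)^2\le64R\,\#\{i:j(i)=j\},\qquad\sum_i\E(Y^i-1)^2\le64RS .
\]
The first bound and Cauchy--Schwarz yield $|\E\sum_iw_i(1-Y^i)G_{j(i)}|\le8\sqrt{RnJ}$.

Finally, $Z^i_R=Y^i$ unless $Y^i>2$. By optional stopping, and since $y\le2(y-1)^2$ for $y\ge2$,
\[
\E|Z^i_R-Y^i|\le2\,\E\big[Y^i\mathbf 1\{Y^i>2\}\big]\le4\,\E(Y^i-1)^2 .
\]
Replacing every $Y^i$ by $Z^i_R$ therefore costs at most $256RS$.
\end{proof}

\subsection{The cost of one key}
Let $g$ be odd and let $B$ be a multiple of $J$. Put $n'=Bg$ and $\nu=g\sqrt B$, so that $\nu^2=n'g$. Split $[n']$ into $B$ \emph{cells} of size $g$, and split the cells into $J$ equal \emph{classes}. Let $l(i)$ and $j(i)$ be the cell and the class of $i$. Draw $a$ uniformly from the vectors in $\{\pm1\}^{n'}$ whose sum $b_l$ over every cell $l$ is $\pm1$. The cells are independent, and the $b_l$ are fair signs. The key is
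\begin{equation}\label{eq:key}
u=\frac1{n'}\sum_{i=1}^{n'}\nu a_ie_{j(i)}\in\R^J,\qquad u_j=\frac1{\sqrt B}\sum_{l\text{ in class }j}b_l ,
\end{equation}
where $e_1,\dots,e_J$ is the standard basis. A vector $y\in\R^J$ \emph{hits} $u$ if $y\ne0$ and $\ip uy\ge\|y\|/8$.

The variables $\sqrt Ju_j$ are independent and $1$-sub-Gaussian, with variance $1$ and fourth moment at most $3$. For fixed $y$, the inequalities of Hoeffding, Bernstein and Markov give, respectively,
\begin{equation}\label{eq:conc}
\Pr[y\text{ hits }u]\le e^{-J/128},\quad \Pr\big[\|u\|\notin[\tfrac12,2]\big]\le2e^{-cJ},\quad \Pr\big[\|u\|_4>3J^{-1/4}\big]\le\tfrac1{27}.
\end{equation}

\begin{lemma}\label{lem:key}
There are absolute constants $c_1\in(0,1)$ and $C_1$ with the following property. A randomized procedure knows $a_i$ for all $i$ in a fixed set $D$. It reads $\tau$ pairs $(i,a_i)$ with independent uniform $i\in[n']$. Between reads it keeps $S\ge J$ bits, and it knows the number of reads so far. During its run it emits at most $\Gamma\ge1$ vectors, which it need not remember. If
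\[
|D|\le c_1n',\qquad\tau\le c_1\max\big\{n',\min\{\nu^2,\,n'\nu\sqrt J/S\}\big\},\qquad J\ge C_1\ln(2\Gamma),
\]
then the probability that some emitted vector hits $u$ is at most $1/8$.
\end{lemma}
\begin{proof}
Write $c_1=\delta^2$. If $\tau\le\delta n'$, condition on the indices and add them to $D$, so that no reads remain. Otherwise $R=\lceil\tau/n'\rceil\le2\tau/(\delta n')$. In both cases we may assume
\begin{equation}\label{eq:small}
|D|\le2\delta n',\qquad Rn'\le2\delta\nu^2,\qquad RS\le2\delta\nu\sqrt J .
\end{equation}

\textbf{Quantization.} Let $A=10^4$. For an emitted $y\neq0$, put $\omega=\sqrt Jy/\|y\|$. Round each coordinate to the nearest point of $A^{-1}\mathbb Z\cap[-A,A]$, and call the result $\hat\omega$. Then $|\omega_j-\hat\omega_j|\le1/A+|\omega_j|\mathbf 1\{|\omega_j|>A\}$. Since $\|\omega\|^2=J$, we get $\|\omega-\hat\omega\|_{4/3}\le(A^{-1}+A^{-1/2})J^{3/4}$. Let $\mathcal E$ be the event that $\|u\|_4\le3J^{-1/4}$ and some emitted vector hits $u$. On $\mathcal E$, H\"older's inequality shows that this vector has $\ip u{\hat\omega}\ge\sqrt J/16$.

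\textbf{Stopping.} Fix a small absolute constant $\theta>0$. At each nonzero emission, stop with probability
\[
\min\Big\{1,\ \exp\Big(\theta\sqrt J\,\big(\ip u{\hat\omega}-\sqrt J/16\big)\Big)\Big\},
\]
using fresh randomness. Let $G$ be the vector $\hat\omega$ at which we first stop, and let $G=0$ if we never stop. On $\mathcal E$ we always stop. Given $a$, the probability of stopping with $\ip uG<\sqrt J/32$ is at most $\Gamma e^{-\theta J/32}$. Also $|\ip uG|\le A\sqrt J\|u\|$ and $\E\|u\|\le1$. Hence
\begin{equation}\label{eq:lowG}
\frac{\E\ip uG}{\sqrt J}\ge\frac{\Pr[\mathcal E]}{32}-(A+1)\Gamma e^{-\theta J/32}.
\end{equation}

We now bound the same expectation from above. Let $w_i=(a_i+b_{l(i)})/2\in\{0,\pm1\}$. The sum of $w_i$ over cell $l$ is $(g+1)b_l/2$, so
\[
\ip uG=\zeta\sum_iw_iG_{j(i)},\qquad\zeta=\frac2{(g+1)\sqrt B}\le\frac2\nu .
\]
Let $\E^a$ denote expectation for fixed $a$, and let $\E^a_{-i}$ denote the same with $i$ removed from the sampler. Then $\E\ip uG=\mathrm{(A)}+\mathrm{(B)}+\mathrm{(C)}$, where
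\[
\mathrm{(A)}=\zeta\,\E\sum_{i\in D}w_iG_{j(i)},\quad
\mathrm{(B)}=\zeta\,\E\sum_{i\notin D}w_i\big(\E^a-\E^a_{-i}\big)G_{j(i)},\quad
\mathrm{(C)}=\zeta\,\E\sum_{i\notin D}w_i\,\E^a_{-i}G_{j(i)} .
\]

\textbf{Bounding (A).} Let $D_j$ be the part of $D$ in class $j$. The contributions of different cells to $\sum_{i\in D_j}w_i$ are independent and centered, and each has at most $g$ terms. So this sum has second moment at most $g|D_j|$. By Cauchy--Schwarz and~\eqref{eq:small},
\[
\mathrm{(A)}\le\zeta A\sqrt{gJ|D|}\le2A\sqrt{2\delta J}.
\]

\textbf{Bounding (B).} For fixed $a$, the procedure and the stopping rule together form a machine that reads only indices. After stopping, it stores $G$. It has at most $2^S+(2A^2+1)^J\le2^{30S}$ states. Lemma~\ref{lem:resp}, applied to $G/A$ and the weights $w_i\mathbf 1\{i\notin D\}$, together with~\eqref{eq:small} gives
\[
\mathrm{(B)}\le\frac{2A}\nu\big(8\sqrt{Rn'J}+256\cdot30RS\big)\le C\sqrt{\delta J}.
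\]

\textbf{Bounding (C).} Fix $i\notin D$, and let $a'$ be $a$ with entry $i$ negated. On $\{w_i\ne0\}$ we have $a_i=b_{l(i)}$. On this set, the map $a\mapsto a'$ is thus a measure-preserving involution that negates $w_i$. It changes one coordinate of $u$ by $2/\sqrt B$.

With $i$ removed from the sampler, the procedure sees the same data under $a$ and $a'$. We can therefore couple the two runs so that they emit the same vectors. Their stopping probabilities differ by a factor of at most $e^\vartheta$, where $\vartheta=2A\theta\sqrt{J/B}$. Use the same uniform variable for both stopping decisions. At the first emission where either run stops, both stop with conditional probability at least $e^{-\vartheta}$. So the two outputs differ with probability at most $\vartheta$, and
\[
\E\big[w_i\E^a_{-i}G_{j(i)}\big]=\tfrac12\E\big[w_i(\E^a_{-i}-\E^{a'}_{-i})G_{j(i)}\big]\le A\vartheta\Pr[w_i\ne0]=A\vartheta\,\frac{g+1}{2g}.
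\]
Summing over $i$ gives $\mathrm{(C)}\le A\vartheta\sqrt B=2A^2\theta\sqrt J$.

Combining the three bounds with~\eqref{eq:lowG},
\[
\Pr[\mathcal E]\le C\sqrt\delta+64A^2\theta+32(A+1)\Gamma e^{-\theta J/32}.
\]
Choose $\delta$ and $\theta$ small, and then $C_1$ large, so that the right side is at most $1/16$. By~\eqref{eq:conc}, the probability of a hit is at most $1/16+1/27<1/8$.
\end{proof}

\subsection{A long chain in few dimensions}
Let $H\ge1$ and $m=2^H-1$. Arrange $1,\dots,m$ as a complete binary search tree. Node $\ell$ has height $h(\ell)$, with the leaves at height $1$. Write $x=(y_1,\dots,y_H)$ with $y_h\in\R^J$, and set
\[
[y]=\sqrt{1+\|y\|^2},\qquad\rho(y)=\nabla[y]=y/[y].
\]
Given keys $u_1,\dots,u_m\in\R^J$, let $\bar u_\ell=u_\ell/\|u_\ell\|$, with $0/0=0$, and define
\[
z_\ell(x)=\ip{\bar u_\ell}{y_{h(\ell)}}-\tfrac14[y_{h(\ell)}] .
\]
Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $r_h=2^{h/2}$, define two gates and a ramp:
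\[
\alpha_h(z)=1-\phi\Big(\frac z{r_h}-1\Big),\quad\beta_h(z)=\phi\Big(\frac z{r_h}-3\Big),\quad\psi_h(z)=\int_0^z\phi(4s)\Big(1-\phi\Big(\frac s{r_h}-4\Big)\Big)ds .
\]
The two gates have disjoint closed supports. The ramp is nondecreasing, takes values in $[0,5r_h]$, and has slope $1$ on $[\frac14,4r_h]$. For $z\le0$ we have $\alpha_h=1$ and $\beta_h=\psi_h=0$. Put $M_0=0$ and $M_h=2M_{h-1}+4+5r_h$. Summing a geometric series gives $M_h\le17\cdot2^h$.

Let $p=(p_1,\dots,p_m)$ be further vectors in $\R^J$. We attach a reward $V$ and an exit gate $E$ to every subtree. The empty subtree has $V=0$ and $E=1$. For the subtree with root $\ell$, height $h$, left subtree $\ell^-$ and right subtree $\ell^+$, let
\begin{align*}
E_\ell&=\beta_h(z_\ell)E_{\ell^+},\\
V_\ell&=\psi_h(z_\ell)+\alpha_h(z_\ell)\Big(V_{\ell^-}+E_{\ell^-}\big(2+\ip{p_\ell}{\rho(y_h)}\big)\Big)+\big(1-\alpha_h(z_\ell)\big)(M_{h-1}+4)+\beta_h(z_\ell)V_{\ell^+}.
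\end{align*}
Informally, finishing the left subtree exposes $p_\ell$. Moving along $u_\ell$ then secures the whole reward of that subtree and frees the lower blocks for the right subtree. Define
\[
\Phi(x;p)=\frac1{32}\sum_{h=1}^H[y_h]-V_{\rm root}(x;p).
\]
This function is affine in $p$. For $1\le\ell\le m+1$, let $\Phi^{(\ell)}$ be obtained by replacing $z_k$ with the constant $-1$ for all $k\ge\ell$.

\begin{lemma}\label{lem:tree}
For any keys:
\begin{enumerate}
\item[(i)] $\Phi^{(\ell)}$ depends only on $u_1,\dots,u_{\ell-1}$ and $p_1,\dots,p_\ell$. If $z_k(x)<0$ for all $k\ge\ell$, then $\Phi=\Phi^{(\ell)}$ near $x$.
\end{enumerate}
If moreover $\frac12\le\|u_\ell\|\le2$ for all $\ell$, and $u=(u_1,\dots,u_m)$, then:
\begin{enumerate}
\item[(ii)] $\Phi(0;u)-\inf_x\Phi(x;u)\le17\cdot2^H$.
\item[(iii)] $\|\nabla^2\Phi(x;p)\|\le C(1+\max_\ell\|p_\ell\|)$ and $\|\nabla\Phi(x;p)-\nabla\Phi(x;u)\|\le C\max_\ell\|p_\ell-u_\ell\|$.
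\item[(iv)] If $z_m(x)<0$, then $\|\nabla\Phi(x;u)\|\ge1/256$.
\end{enumerate}
\end{lemma}
\begin{proof}
Unfolding the recursion gives
\begin{equation}\label{eq:unfold}
V_{\rm root}=\sum_\ell\Pi_\ell\,U_{h(\ell)}(z_\ell)+\sum_\ell W_\ell\big(2+\ip{p_\ell}{\rho(y_{h(\ell)})}\big),
\end{equation}
where $U_h=\psi_h+(M_{h-1}+4)(1-\alpha_h)$. Give a left turn at node $k$ the factor $\alpha_{h(k)}(z_k)$, and a right turn the factor $\beta_{h(k)}(z_k)$. Then $\Pi_\ell$ is the product of the factors on the path from the root to $\ell$, and $W_\ell$ is the product of the $H$ factors on the search path for $\ell-\frac12$.

(i) For $k\ge2$, the search path for $k-\frac12$ turns right at $k-1$. So $W_k=0$ in $\Phi^{(\ell)}$ for all $k>\ell$. The second statement holds because the gates and the ramp are constant on $z\le0$.

(ii) For $p=u$ we have $2+\ip{u_\ell}\rho\in[0,4]$. Induction on the height gives $0\le E_\ell\le1$ and $0\le V_\ell\le M_{h(\ell)}$. Also $\sum_h[y_h]$ is smallest at $0$.

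(iii) The gates have disjoint closed supports. Near any point, therefore, all but one $\Pi_\ell$ of each height vanish identically, and so do all but one $W_\ell$. We have $\|\nabla z_\ell\|\le5/4$ and $\|\nabla^2z_\ell\|\le1/(4[y_h])$. Where a gate of height $h$ has nonzero derivative, $\|y_h\|\ge z_\ell\ge r_h$. As a function of $y_h$, such a gate thus has derivatives of order $t$ bounded by $Cr_h^{-t}$, for $t=0,1,2$. The same bounds hold for $U_h(z_\ell)/r_h^2$, because $M_{h-1}+4\le Cr_h^2$ and the first two derivatives of $\psi_h$ are bounded.

Consider the term of height $h$ in the first sum of~\eqref{eq:unfold}. Its factors depend on different blocks. Its Hessian block $(k,k')$ is zero unless $h\le\min\{k,k'\}$, and otherwise has norm at most $Cr_h^2/(r_kr_{k'})$. Summing over $h$ gives $C2^{-|k-k'|/2}$. These numbers have bounded row sums, so the Hessian of the first sum has bounded operator norm.

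Likewise $\|\nabla W_\ell\|\le C\sum_kr_k^{-1}\le C$ and $\|\nabla^2W_\ell\|\le C(\sum_kr_k^{-1})^2\le C$. The map $\rho$ and its first two derivatives are bounded, and the Hessian of $\sum_h[y_h]$ has norm at most $1$. Both bounds in (iii) follow.

(iv) Walk down from the root. At node $k$, turn left if $z_k(x)<\frac14$, turn right if $z_k(x)>4r_{h(k)}$, and halt otherwise. At a turn, both gates are locally constant. By induction, when the walk reaches node $\ell$ of height $h$, we have near $x$
\[
V_{\rm root}=\gamma_0+V_\ell+\gamma_1E_\ell ,
\]
where $\gamma_0$ and $\gamma_1\ge0$ depend only on the blocks above $h$. Indeed, a left turn at $k$ replaces $\gamma_1$ by $2+\ip{u_k}{\rho(y_{h(k)})}$, and a right turn leaves it unchanged. Write $y=y_h$, $\rho=\rho(y)$, $\bar u=\bar u_\ell$ and $t=\ip{\bar u}\rho$. Then
\begin{equation}\label{eq:block}
-\nabla_y\Phi=\lambda_1\Big(\bar u-\frac\rho4\Big)+\lambda_2\,\frac{\bar u-t\rho}{[y]}-\frac\rho{32},
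\end{equation}
where $\lambda_2=\alpha_hE_{\ell^-}\|u_\ell\|\ge0$ and
\[
\lambda_1=\psi_h'-\alpha_h'\Big(M_{h-1}+4-V_{\ell^-}-E_{\ell^-}(2+\ip{u_\ell}\rho)\Big)+\beta_h'\big(V_{\ell^+}+\gamma_1E_{\ell^+}\big)\ge\psi_h'\ge0 .
\]

If the walk halts at $\ell$, then $\lambda_1\ge1$. The inner product of~\eqref{eq:block} with $\bar u$ is then at least $\frac34-\frac1{32}$.

Suppose the walk never halts. It cannot always turn right, since $z_m<0$. Let $\ell$ be its last left turn. Then $\alpha_h=E_{\ell^-}=1$, so $\lambda_2\ge\frac12$. Also $t=z_\ell/[y]+\frac14\le\frac12$. Using $t^2\le\|\rho\|^2=1-[y]^{-2}$, we find
\[
\ip{\bar u-\rho}{\bar u-\tfrac14\rho}\ge0,\qquad
\ip{\bar u-\rho}{\bar u-t\rho}=1-t^2-\frac t{[y]^2}\ge\frac1{2[y]^2},\qquad
\ip{\bar u-\rho}{-\rho}\ge\frac12-\frac1{[y]^2}.
\]
So the inner product of~\eqref{eq:block} with $\bar u-\rho$ is at least $\frac14[y]^{-3}+\frac1{32}(\frac12-[y]^{-2})$. This is at least $1/64$ if $[y]\le2$, and at least $1/128$ if $[y]\ge2$. Since $\|\bar u-\rho\|\le2$, the claim follows.
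\end{proof}

\subsection{Completing the proof}
The constants are chosen in the following order: those of the lemmas, then a small $c_0\in(0,1)$, then $C$ in the theorem, and finally $c$.

\textbf{Parameters.} Put
\[
N_0=c_0\bar N,\qquad n_0=\min\{n,N_0\},\qquad J=\big\lfloor\min\{d/(2\Lambda),\,n_0\}\big\rfloor .
\]
Since $\bar N\ge\min\{n,\sigma^2/\eps^2\}$, the hypotheses make $J/\Lambda$ as large a constant as we wish. If $N_0>n$, then~\eqref{eq:N} gives
\begin{equation}\label{eq:big}
n<\bar N\le\min\Big\{\frac{n^2d}{\Lambda S^2},\ \frac{\kappa^2}{P^2}\Big\}.
\end{equation}
In that case $n>\Lambda d$, so $J\ge d/(4\Lambda)$, and also $N_0/n\le n/J$.

Let $g$ be the largest odd integer not exceeding $N_0/n_0$. Then $Jg\le n_0$ in all cases. Set $B=J\lfloor n_0/(Jg)\rfloor$. With $n'=Bg$ and $\nu^2=n'g$ as before,
\[
n_0/2\le n'\le n_0,\qquad N_0/6\le\nu^2\le N_0 .
\]
Define
\[
\tau=\lfloor c_1\nu^2/8\rfloor\ge c_1\nu^2/16,\qquad\tau'=\lfloor c_1n'\rfloor-1\ge c_1n'/2 .
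\]
Lemma~\ref{lem:key} applies with $\tau$ reads, $|D|\le\tau'+1$ and memory $2S$. If $N_0\le n$, this holds because $\nu^2=n'$. If $N_0>n$, it holds because~\eqref{eq:big} gives $\nu\le4n'\sqrt J/S$. Put $\Gamma=TK+1$. Since $\bar N\le n^2$, the bound on $T$ gives $\ln(2\Gamma)=O(\Lambda)$, so the condition on $J$ holds too.

\textbf{The components.} Let $t=\lfloor n/n'\rfloor$. For $i\le tn'$, let $\iota(i)\in[n']$ be the residue of $i$ modulo $n'$. Draw independent copies $a^1,a^2,\dots$ of $a$, with keys $u_1,u_2,\dots$, and set
\[
p^i_\ell=\frac n{tn'}\,\nu\,a^\ell_{\iota(i)}\,e_{j(\iota(i))}\quad(i\le tn'),\qquad p^i_\ell=0\quad(i>tn').
\]
Then $\|p^i_\ell\|\le2\nu$, and~\eqref{eq:key} gives $\frac1n\sum_ip^i_\ell=u_\ell$. A pair $(i,p^i_\ell)$ with $i$ uniform on $[n]$ can be generated from one uniform read of $a^\ell$ and independent coins. Call the keys \emph{good} if all those in use have norm in $[\frac12,2]$.

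By Lemma~\ref{lem:tree}(iii), for good keys there is an absolute constant $C_2\ge1$ such that $C_2\nu$ bounds both $\|\nabla^2\Phi(\cdot;p^i)\|$ and $\|\nabla\Phi(\cdot;p^i)-\nabla\Phi(\cdot;u)\|$. Put $C_3=17\cdot1024^2C_2$. Choose $c_0$ so that
\begin{equation}\label{eq:c0}
\sqrt{c_0}\le c_1/(64C_3).
\end{equation}
In both cases below, unused coordinates of $\R^d$ are ignored.

\medskip
\textbf{Case 1: $\kappa\ge2C_3\nu$.} Let $H=\lfloor\log_2(\kappa/(C_3\nu))\rfloor$. Then $\kappa/(4C_3\nu)\le m\le\kappa$ and $HJ\le d$. With $\lambda=1024\,C_2\nu\eps/L$, define
\[
f_i(x)=1024\,\eps\lambda\,\Phi(x/\lambda;p^i),\qquad\text{so that}\qquad F(x)=1024\,\eps\lambda\,\Phi(x/\lambda;u).
\]
Suppose the keys are good. By Lemma~\ref{lem:tree}, each $f_i$ is $L$-smooth, the gap is at most $C_3\nu2^H\eps^2/L\le\Delta$, and $\|\nabla f_i-\nabla F\|\le1024\,C_2\nu\eps\le\sigma$. Say that $x$ hits key $\ell$ if its block of height $h(\ell)$ hits $u_\ell$. If it does not, then $z_\ell(x/\lambda)<0$. In particular, $\|\nabla F(x)\|\ge4\eps$ unless $x$ hits key $m$.

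In this case $\bar N=O(\sqrt{\bar N}\kappa)$ and $m\tau=\Omega(\sqrt{\bar N}\kappa)$. For small $c$ we may therefore assume $T\le m\tau/4$.

\emph{An ideal run.} Treat the output as one last query. Keep a counter $\ell$, initially $1$. At each query, first increase the counter by one if $\ell\le m$ and the query hits key $\ell$. Then answer using $\Phi^{(\ell)}$ in place of $\Phi$. \emph{Phase $\ell$} is the period during which the counter equals $\ell$. It starts just before the first answer given with that value. This run is defined whether or not the keys are good.

By Lemma~\ref{lem:tree}(i), the history during phase $\ell$ is independent of $a^{\ell+1},\dots,a^m$. Call a query \emph{premature} if it hits a key whose number exceeds the counter at the moment it is asked. By~\eqref{eq:conc}, the probability that the keys are not good or some query is premature is at most
\[
2me^{-cJ}+m\Gamma e^{-J/128}\le\tfrac14 ,
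\]
where $c$ is the constant of~\eqref{eq:conc}. Outside this event, Lemma~\ref{lem:tree}(i) shows that the ideal run coincides with the real one. The output can then hit key $m$ only if all $m$ phases end.

\emph{One phase.} Call a phase \emph{fast} if it ends, at most $\tau$ steps begin during it, and at most $\tau'$ of those are scheduled. Condition on the random string, on $a^1,\dots,a^{\ell-1}$, and on the history up to the start of phase $\ell$. The vector $a^\ell$ still has its prior law. Let $D$ consist of the residues of the current index, if there is one, and of the next $\tau'$ entries of the schedule. This set is now fixed.

Continue the run with the counter frozen at $\ell$. Halt at the end of the algorithm, or before a step that would exceed either limit. Emit block $h(\ell)$ of every new query. By Lemma~\ref{lem:tree}(i), this simulation needs only the entries of $a^\ell$ in $D$ and one uniform read for each random access. Between reads it keeps the state of the algorithm and a step counter, which take at most $2S$ bits. The position in the schedule is determined by that counter and the number of reads. Unused reads are ignored. If the phase is fast, an emitted vector hits $u_\ell$. By Lemma~\ref{lem:key}, each phase is therefore fast with probability at most $1/8$.

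\emph{All phases.} At most $T/\tau\le m/4$ phases contain the beginnings of more than $\tau$ steps. If $N_0\le n$, then $\tau\le\tau'$, so the limit on scheduled steps excludes no further phase. If $N_0>n$, then $\tau'\ge c_1n/4$, so that limit excludes at most $4P/c_1$ phases. In this case~\eqref{eq:big} gives $\kappa\ge P\nu/\sqrt{c_0}$, and~\eqref{eq:c0} yields
\[
m\ge\frac P{4C_3\sqrt{c_0}}\ge\frac{16P}{c_1}.
\]
So if all phases end, at least $m/2$ of them are fast. By Markov's inequality this has probability at most $1/4$.

With probability at least $1/2$, then, the keys are good and $\|\nabla F(\hat x)\|\ge4\eps$. By averaging, some fixed choice of $a^1,\dots,a^m$ with good keys has $\E\|\nabla F(\hat x)\|\ge2\eps$.

\medskip
\textbf{Case 2: $\kappa<2C_3\nu$.} Now $\sqrt{\bar N}\kappa=O(\bar N)$, so for small $c$ we may assume $T\le\tau$. The algorithm makes at most $\tau'$ scheduled accesses. If $N_0\le n$, this follows from $\tau\le\tau'$. If $N_0>n$, then $P=0$, since otherwise~\eqref{eq:big} and~\eqref{eq:c0} would give $\kappa\ge\nu/\sqrt{c_0}\ge2C_3\nu$.

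Use one key, and define on $\R^J$
\[
f_i(x)=\frac L2\|x\|^2-16\eps\ip{p^i_1}x .
\]
Each $f_i$ is $L$-smooth. For a good key, the gap is at most $512\eps^2/L\le\Delta$, and $\|\nabla f_i-\nabla F\|\le64\nu\eps\le\sigma$. If $x$ does not hit $u_1$, then $\ip{\bar u_1}x\le\|x\|/4$, and hence
\[
\|\nabla F(x)\|=\|Lx-16\eps u_1\|\ge16\eps\|u_1\|\sqrt{15/16}\ge4\eps .
\]
Simulate the whole run as in Case 1, and emit only the output. By Lemma~\ref{lem:key} and~\eqref{eq:conc}, with probability at least $1/2$ the key is good and the output does not hit it. Averaging again gives a fixed instance with $\E\|\nabla F(\hat x)\|\ge2\eps$. \qed

\end{document}
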